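# The Price of Model Monotonicity in Autobidding Auctions: Which Auctions Make Better Predictions Safe Under Budgets?

Claude

*Autonomous unpublished manuscript*

## Abstract

When autobidders have budgets, a more informative conversion model can reduce both revenue and liquid welfare. We determine how far the choice of auction can prevent this. Our results cover anonymous, scale-free per-impression auctions, with arbitrary randomized allocation and payment rules, and $n$ uniformly bidding target-CPA advertisers.

Exact monotonicity is achievable. In the proportional pay-your-bid auction, every refinement of the model weakly benefits the platform and each advertiser. Its price of anarchy is $\sqrt n/2+O(1)$, which is optimal among monotone auctions up to the additive constant.

For more efficient auctions we find the exact asymptotic trade-off. At price of anarchy $n^{\gamma+o(1)}$ with $0\le\gamma<1/2$, the best possible bound on the factor by which refinement reduces revenue is $1+(1-\gamma)\gamma^{\gamma/(1-\gamma)}$. The trade-off has a jump: a price of anarchy of $o(\sqrt n)$ already forces a worst-case revenue loss of $20\%-o(1)$. At price of anarchy $n^{o(1)}$ the forced loss is $50\%-o(1)$, so the first-price auction is asymptotically as safe as any comparably efficient auction.

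## 1 Introduction

An advertising platform replaces its prediction models far more often than its auction. It would therefore like an auction under which a better model can be deployed without risk. Budgets make this difficult. A new model changes how quickly each advertiser spends, autobidders adjust their multipliers, and the resulting equilibrium may be worse than the old one.

### 1.1 Motivation and Central Question

Badanidiyuru (2026) calls an auction *model monotone* if refining a calibrated model never lowers the platform's metric. That paper proves monotonicity for the first-price auction with unbudgeted target-CPA (tCPA) bidders, and gives a budgeted instance in which refinement costs 16.8% of revenue. Its only positive result with budgets concerns a centralized linear program. It asks how large violations can be, and whether monotonicity is compatible with incentives.

Examples for particular formats cannot tell us whether a different format would solve the problem. We therefore ask: *over all per-impression auctions, how much protection against harmful model improvements is possible, and how much efficiency does it cost?*

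### 1.2 Our Contributions

Let $K$ denote an auction's price of anarchy for liquid welfare. Let $\alpha$ be the largest factor by which refinement can reduce its equilibrium revenue.

**An Optimal Monotone Auction.** Choose the winner with probability proportional to her bid, and charge her that bid. Refinement then weakly raises every advertiser's conversions and spend, and weakly lowers her cost per conversion. Reporting the true budget and target is a dominant strategy. This auction has $K\le 1+\sqrt{n-1}/2$, while every monotone auction has $K\ge \sqrt n/2-1/\sqrt n$.

**The Efficiency–Monotonicity Frontier.** Define
$$
a(\gamma)=1+\sup_{0<z\le1}(z^\gamma-z)=1+(1-\gamma)\gamma^{\gamma/(1-\gamma)},\qquad a(0)=2,\quad a(1/2)=5/4 .
$$
Our main theorem shows that $K=o(\sqrt n)$ and $K\le n^{\gamma+o(1)}$ force $\alpha\ge a(\gamma)-o(1)$. An explicit family of incentive-compatible auctions attains this curve. The lower bound assumes no continuity, monotonicity or truthfulness of the auction.

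**Key Insights.** (1) Budgets are compatible with model monotonicity. (2) Approximate monotonicity is almost as expensive as exact monotonicity: capping the loss at 19% still requires $K=\Omega(\sqrt n)$. (3) Among auctions with bounded price of anarchy, no allocation or payment rule asymptotically improves on the first-price auction's factor of two.

## 2 Related Work

**Prediction Refinement.** We use the framework of Badanidiyuru (2026), the closest earlier work. For quasi-linear bidders, Sundararajan and Talgam-Cohen (2013) study when refinement helps Bayesian mechanisms. Tunuguntla et al. (2026) give a Bayesian mechanism whose revenue increases with the granularity of the platform's information. Bergemann et al. (2021) fix the auction and optimize the calibrated predictions.

**Pacing and Incentives.** Conitzer et al. (2022) construct first-price pacing equilibria as greatest feasible multiplier vectors. Afiouni and Kroer (2026) extend this approach to general mechanisms, and our existence and uniqueness argument follows it. Alimohammadi et al. (2023) and Liu et al. (2026) prove that first-price pacing is incentive compatible in the reported constraints.

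**Liquid Welfare.** The benchmark is due to Dobzinski and Paes Leme (2014). Factor-two guarantees are known for truthful auctions (Aggarwal et al., 2019) and for first-price pacing (Liu et al., 2026; Afiouni and Kroer, 2026). These results hold the model fixed.

**Proportional Auctions.** The proportional pay-your-bid format is not new. It belongs to the quasi-proportional family of Mirrokni et al. (2010), whose efficiency with budgeted autobidders is studied by Liaw et al. (2023).

**Positioning.** Our contributions are the monotonicity of this format under budgets, its optimality, and the frontier. The lower bound iterates a local growth inequality until it contradicts a global bound. That pattern is familiar from James's (1964) non-distortion argument for Banach spaces.

## 3 Model Definition and Problem Setting

### 3.1 Problem Setting

There are finitely many users, each generating one impression, and $n$ advertisers. Advertiser $i$ converts user $u$ with probability $p_i(u)\in[0,1]$. She has a target $t_i>0$ and a budget $B_i\in(0,\infty]$. She maximizes her expected conversions $V_i$, subject to her expected spend $S_i$ being at most $\min\{B_i,t_iV_i\}$. An advertiser with $p_i\equiv0$ is *idle* and plays no role.

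### 3.2 Prediction Models and Refinement

**Definition 3.1 (Model and Refinement).** A *model* $\mathcal M$ is a partition of the users into clusters. On a cluster $C$ it predicts $q_i(C)/|C|$ for advertiser $i$, where $q_i(C)=\sum_{u\in C}p_i(u)$. A model $\mathcal M'$ *refines* $\mathcal M$ if each cluster of $\mathcal M$ is a union of clusters of $\mathcal M'$.

Primes will mark quantities in the finer model.

### 3.3 Evaluation Benchmark

The optimal liquid welfare under $\mathcal M$ is
$$
\mathrm{OPT}(\mathcal M)=\max_{y}\ \sum_i\min\Big\{B_i,\ t_i\sum_{C}y_{i,C}\,q_i(C)\Big\},
$$
where $y\ge 0$ and $\sum_i y_{i,C}\le1$ for each cluster. This is the LP benchmark of Badanidiyuru (2026). Refinement cannot reduce it, because a coarse allocation remains available.

## 4 Auction Mechanisms and Bidder Models

### 4.1 Auction Formats

**Definition 4.1 (Auction).** An *auction* $F$ maps each bid vector $b\in\mathbb R_{\ge0}^n$ to winning probabilities $x_i(b)\ge0$, with $\sum_ix_i(b)\le1$, and expected payments $\pi_i(b)\ge0$. We require three properties.

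1. *Anonymity.* Permuting the bids permutes the outcome.
2. *Scale-freeness.* For $\lambda>0$, $x(\lambda b)=x(b)$ and $\pi(\lambda b)=\lambda\pi(b)$.
3. *Nondegeneracy.* A zero bid pays nothing. At $(1,1,0,\dots,0)$, the first two bidders have positive winning probabilities and payments.

This includes first-price, second-price and all-pay auctions with uniform tie-breaking, quasi-proportional auctions, and their mixtures. An auction is *pay-your-bid* if $\pi_i(b)=b_ix_i(b)$.

**Definition 4.2 (Proportional and Norm Auctions).** The *proportional auction* and, for $0<\gamma<1$, the *$\gamma$-norm auction* are the pay-your-bid auctions with
$$
x_i(b)=\frac{b_i}{\sum_jb_j}\qquad\text{and}\qquad x_i(b)=n^{-\gamma}\Big(\frac{b_i}{\|b\|_{1/\gamma}}\Big)^{1/\gamma-1},
$$
respectively, and $x(0)=0$. The second rule is feasible by Hölder's inequality.

### 4.2 Uniform Bidding and Equilibrium Concept

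Advertiser $i$ bids a multiplier $\mu_i>0$ times her predicted conversion probability. Write $\circ$ for the coordinatewise product. Scale-freeness gives
$$
S_i(\mu)=\sum_C\pi_i(\mu\circ q(C)),\qquad V_i(\mu)=\sum_Cq_i(C)\,x_i(\mu\circ q(C)).
$$

We use the binding-constraint convention of Badanidiyuru (2026).

**Definition 4.3 (Equilibrium).** The vector $\mu$ is an *equilibrium* if $S_i=\min\{B_i,t_iV_i\}$ for every $i$, and $\mu_i\ge t_i$ whenever $V_i=0$.

The last clause excludes advertisers who lose only because they underbid. It plays no part in our lower bounds, where all non-idle advertisers have positive spend and conversions. In a pay-your-bid auction with a monotone allocation rule, each such advertiser is also best responding among uniform multipliers.

### 4.3 Evaluation Criteria Metrics

At equilibrium, the revenue $\mathrm{Rev}=\sum_iS_i$ equals the liquid welfare. Every result below therefore applies to both.

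**Definition 4.4 (Price of Anarchy and Refinement Ratio).** The *price of anarchy* $K(F)\in[1,\infty]$ is the least $K$ such that $\mathrm{OPT}\le K\cdot\mathrm{Rev}$ at every equilibrium of every $n$-advertiser instance.

The *refinement ratio* $\alpha(F)\in[1,\infty]$ is the least $\alpha$ such that $\mathrm{Rev}\le\alpha\cdot\mathrm{Rev}'$ for every instance, every equilibrium under a model, and every equilibrium under a refinement of that model. The auction is *model monotone* if $\alpha(F)=1$.

Both quantities take the worst case when there are several equilibria. The auctions of Definition 4.2 always have exactly one.

## 5 Main Results

This section states the results with proof sketches. Complete proofs are in Appendices A and B.

### 5.1 Summary of Results

**Table 1.** Best achievable protection against refinement as $n\to\infty$.

| Allowed price of anarchy | Best refinement ratio | Worst revenue loss | Attained by |
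|---|---|---|---|
| $n^{o(1)}$ | $2$ | 50% | first-price or norm auctions |
| $n^{\gamma+o(1)}$, $0<\gamma<1/2$ | $a(\gamma)$ | $1-1/a(\gamma)$ | $\gamma$-norm auction |
| $o(\sqrt n)$ | $5/4$ | 20% | norm auctions with $\gamma\uparrow1/2$ |
| $\sqrt n/2+1$ | $1$ | none | proportional auction |

### 5.2 Positive Results: Monotonicity Guarantees

Call an auction *incentive compatible* if, whatever the others report, no advertiser can gain conversions by misreporting her budget and target while still meeting her true constraints.

**Theorem 5.1 (Monotonicity of the Proportional Auction).** The proportional auction has a unique equilibrium and is incentive compatible. Under any refinement, every non-idle advertiser has
$$
S_i'\ge S_i,\qquad V_i'\ge V_i,\qquad S_i'/V_i'\le S_i/V_i .
$$
In particular, $\alpha=1$. Moreover, $K\le1+\sqrt{n-1}/2$.

*Proof Sketch.* In the first-price auction the total payment is convex in the bids. Here each individual payment $b_i^2/\sum_jb_j$ is convex. Refinement thus raises everyone's spend at fixed multipliers, so all equilibrium multipliers weakly fall. An advertiser whose multiplier falls spends her whole budget. Every other advertiser faces weaker competition. ∎

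**Theorem 5.2 (Norm Auctions).** The $\gamma$-norm auction has a unique equilibrium and is incentive compatible. It satisfies $K\le1+n^\gamma$ and $\alpha\le a(\gamma)$.

*Proof Sketch.* Advertisers whose multipliers fall spend at least as much as before. If the others pay a share $z$ of the revenue in a fine cluster, the triangle inequality charges their earlier spend to a share $z^\gamma$. This gives the factor $1-z+z^\gamma$. ∎

**Remark 5.3 (First-Price Auction).** Since $\mathrm{Rev}\le\mathrm{OPT}\le\mathrm{OPT}'$, every auction has $\alpha\le K$. The known bound $K\le2$ for first-price pacing therefore gives $\alpha\le2$. This holds for any splitting of ties, including the splitting that ensures existence in Conitzer et al. (2022).

### 5.3 Negative Results: Limits for All Auctions

**Theorem 5.4 (Price of Exact Monotonicity).** For $n\ge4$, every model-monotone auction has $K\ge\sqrt n/2-1/\sqrt n$.

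*Proof Sketch.* Let one advertiser bid $1$ against many bids of about $1/\sqrt n$. A refinement can concentrate the small bids into $\sqrt n$ bids equal to $1$. Monotonicity and anonymity then limit the high bidder's original share to $1/\sqrt n$. The small bids contribute only about $1/\sqrt n$ more. ∎

**Theorem 5.5 (Efficiency–Monotonicity Frontier).** Fix $\gamma\in[0,1/2]$. Let $F_n$ be auctions for $n$ advertisers with $K(F_n)=o(\sqrt n)$ and $K(F_n)\le n^{\gamma+o(1)}$. Then
$$
\liminf_{n\to\infty}\alpha(F_n)\ \ge\ a(\gamma).
$$

*Proof Sketch.* Consider bid vectors with $k$ unit bids and many small bids, and track the allocated bid value $\sum_ib_ix_i(b)$. Refinement can turn some small bids into unit bids, increasing $k$ by a factor $1/z$. Unless the allocated value grows by about $1/(\alpha-1+z)$, suitable budgets produce a revenue loss exceeding $\alpha$.

To repeat this step often enough, we must periodically enlarge the small bids. When $K=o(\sqrt n)$, we show that enlarging a fixed fraction of them by any constant factor loses only an absolute constant factor in allocated value. If $\alpha<a(\gamma)$, the allocated value then grows from $1/K$ to more than $1$, which is impossible. ∎

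Theorem 5.2 shows that the bound is tight for every $\gamma$. At the endpoints, use the norm auctions with parameters $1/\ln n$ and $1/2-1/\sqrt{\ln n}$.

### 5.4 Discussion

The proportional auction is safe because refinement never raises a multiplier. Once $K=o(\sqrt n)$, a group of advertisers can be made to raise their multipliers by changes in a part of the market that carries little revenue (Lemma B.5). Those higher multipliers then apply everywhere else. This effect drives the jump from $1$ to $5/4$.

## 6 Counterexamples

**A Representative Instance.** There are twenty common users and twenty private users. Advertiser $0$ has target $1$ and no budget limit, and converts each common user with probability $0.9$. Advertiser $i\in\{1,\dots,20\}$ has budget $1$ and target $10$. She converts common user $i$ with probability $1$ and private user $i$ with probability $0.1$. All other probabilities are zero.

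The fine model separates all users, and the coarse model pools the common users. Advertiser $0$ always has multiplier $1$. The others share a multiplier $\mu$ that exhausts their budgets.

| Auction | Model | Budget equation | $\mu$ | Revenue |
|---|---|---|---|---|
| First-price | coarse | $0.1\mu=1$ | 10 | 38 |
| First-price | fine | $1.1\mu=1$ | 0.909 | 20 |
| Proportional | coarse | $0.1\mu+\frac{\mu^2}{20(0.9+\mu)}=1$ | 6.932 | 22.07 |
| Proportional | fine | $0.1\mu+\frac{\mu^2}{0.9+\mu}=1$ | 1.408 | 27.02 |

**Key Insights.** In the first-price auction, the budgeted advertisers move their money from uncontested users to contested ones, where they displace a paying advertiser. The proportional auction avoids the drop but earns less under the coarse model. Appendix B adapts this displacement to an arbitrary auction.

## 7 Conclusion

**Summary.** For budgeted tCPA autobidders, exact model monotonicity costs a factor $\sqrt n/2+O(1)$ in worst-case efficiency. Below that order, the optimal guarantee is $a(\gamma)$. Incentive compatibility adds no asymptotic cost anywhere on the frontier.

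**Implications.** Within this class, a platform that wants a bounded price of anarchy cannot make model upgrades safe by redesigning allocations or payments. It must validate its upgrades, rely on structure in its market, or leave the class, for example by coordinating across impressions.

## A Proofs of Main Positive Results

### A.1 Equilibrium and Incentives

Discard idle advertisers. In both auctions of Definition 4.2, payments are continuous, $x_i(b)>0$ when $b_i>0$, and $x_i$ is nonincreasing in the other bids. Also $S_i=\mu_iV_i$.

Call a positive vector $\mu$ *feasible* if $\mu_i\le t_i$ and $S_i(\mu)\le B_i$ for all $i$. The equilibria are exactly the feasible vectors at which each $i$ has $\mu_i=t_i$ or $S_i=B_i$.

**Lemma A.1.** Each of these auctions has a unique equilibrium, which dominates every feasible vector coordinatewise. Each is incentive compatible.

*Proof.* Small positive vectors are feasible. The coordinatewise maximum of two feasible vectors is feasible, because raising other multipliers cannot raise $S_i$. By continuity there is a greatest feasible vector. It is an equilibrium, since a coordinate with both constraints slack could be increased.

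Let $\mu,\nu$ be positive vectors and let $j$ maximize $r=\mu_j/\nu_j$. Then $\mu/r\le\nu$, with equality in coordinate $j$. Hence
$$
V_j(\mu)\ge V_j(\nu),\qquad S_j(\mu)\ge rS_j(\nu).\tag{1}
$$
Suppose $\nu$ is an equilibrium, $\mu$ is feasible, and $r>1$. Then $\nu_j<t_j$, so $S_j(\nu)=B_j$, and (1) contradicts the feasibility of $\mu$. This proves domination and uniqueness.

Now fix the reports of everyone except $i$. Let $\mu$ be the equilibrium when $i$ is truthful. Let $\nu$ be the equilibrium after a misreport whose outcome meets her true constraints. Then $\nu$ is feasible for the truthful reports, so $\nu\le\mu$. If $\nu\ne\mu$, then $r>1$, and the preceding contradiction rules out $j\ne i$. Thus $j=i$, and (1) gives $V_i(\mu)\ge V_i(\nu)$. ∎

At an equilibrium, put $U=\{i:\mu_i=t_i\}$ and $b(C)=\mu\circ q(C)$. Advertisers outside $U$ exhaust their budgets, so
$$
\mathrm{OPT}\le\sum_C\Big(\sum_{i\notin U}\pi_i(b(C))+\max_{i\in U}b_i(C)\Big),\tag{2}
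$$
where an empty maximum is zero.

### A.2 Proof of Theorem 5.1

The payment $\pi_i(b)=b_i^2/\sum_jb_j$ is subadditive, by the Cauchy–Schwarz inequality $(y+z)^2/(Y+Z)\le y^2/Y+z^2/Z$. Each coarse vector $q(C)$ is the sum of the vectors of its fine clusters. Therefore $S_i(\nu)\le S_i'(\nu)$ for every multiplier vector $\nu$.

The fine equilibrium $\mu'$ is thus feasible in the coarse model, and Lemma A.1 gives $\mu'\le\mu$. If $\mu_i'<t_i$, then $S'_i(\mu')=B_i\ge S_i(\mu)$. Otherwise $\mu_i'=\mu_i$, and
$$
S_i'(\mu')\ge S_i(\mu')\ge S_i(\mu).
$$
Cost per conversion equals the multiplier and $V_i=S_i/\mu_i$, so the other two inequalities follow.

For efficiency, consider one cluster in (2). If the maximum is zero, the cluster's term is at most its revenue. Otherwise, scale the bids so that the maximum is $b_j=1$. Put
$$
y^2=\sum_{i\ne j}b_i^2,\qquad Z=\sum_ib_i\le1+y\sqrt{n-1}.
$$
The cluster's term is at most $1+y^2/Z$, and its revenue is $(1+y^2)/Z$. Their ratio is at most
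$$
\frac{Z+y^2}{1+y^2}\le1+\frac{y\sqrt{n-1}}{1+y^2}\le1+\frac{\sqrt{n-1}}2 .\qquad∎
$$

### A.3 Proof of Theorem 5.2

Write $\|\cdot\|$ for the $1/\gamma$-norm. The revenue at bids $b$ is $n^{-\gamma}\|b\|\ge n^{-\gamma}\max_ib_i$. Hence (2) gives $K\le1+n^\gamma$.

Let $W=\{i:\mu_i'\ge\mu_i\}$, and let $b_W$ be the restriction of $b$ to $W$. At bids $b\neq0$, the members of $W$ pay the share
$$
z(b)=\big(\|b_W\|/\|b\|\big)^{1/\gamma}
$$
of the revenue. In particular, they pay at most $n^{-\gamma}\|b_W\|$.

For a fine cluster $C'$, let $b'(C')=\mu'\circ q(C')$, let $R_{C'}$ be its revenue, and let $z_{C'}=z(b'(C'))$. Omit clusters with no positive bid. The triangle inequality and the definition of $W$ give
$$
\sum_{i\in W}S_i\le n^{-\gamma}\sum_C\|b_W(C)\|\le n^{-\gamma}\sum_{C'}\|b'_W(C')\|=\sum_{C'}R_{C'}z_{C'}^\gamma .
$$
For $i\notin W$ we have $\mu_i'<t_i$, so $S_i\le B_i=S_i'$. Adding these terms,
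$$
\mathrm{Rev}\le\sum_{C'}R_{C'}\big(z_{C'}^\gamma+1-z_{C'}\big)\le a(\gamma)\,\mathrm{Rev}'.\qquad∎
$$

## B Counterexample Details

Fix an auction $F$ with $K=K(F)<\infty$. Define
$$
w_i(b)=b_ix_i(b),\qquad\Phi(b)=\sum_iw_i(b),\qquad\Psi(b)=\sum_i\pi_i(b).
$$
These functions are homogeneous of degree one. We repeatedly use two facts. Equal bids receive equal allocations and payments. Any set of bids, each at most $\varepsilon$, contributes at most $\varepsilon$ in total to $\Phi$.

### B.1 From Bid Vectors to Instances

**Lemma B.1.** For every $b$, we have $\max_ib_i/K\le\Phi(b)\le\max_ib_i$.

*Proof.* The upper bound is immediate. Let $e=(1,1,0,\dots,0)$ and $\eta>0$. Apply each of the $n!$ permutations to $b$ and to $\eta e$. For each resulting vector, create a user whose conversion probabilities are $\lambda$ times that vector, with $\lambda>0$ small.

Use singleton clusters and unit multipliers. All advertisers have the same positive $S$ and $V$. This is an equilibrium for unlimited budgets and the common target $t=S/V$. Its revenue is $t\lambda n!\,(\Phi(b)+\eta\Phi(e))$, while $\mathrm{OPT}\ge t\lambda n!\max_ib_i$. Let $\eta\to0$. ∎

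A *scheme* consists of positive *ratios* $\rho_1,\dots,\rho_n$ and a finite list of nonnegative *coarse vectors*. For each coarse vector $b$, it specifies a splitting of $\rho\circ b$ into a finite sum of nonnegative *pieces*. The totals of advertiser $i$ are
$$
S_i=\sum_{b}\pi_i(b),\quad V_i=\sum_{b}w_i(b),\quad S_i'=\sum_{c}\pi_i(c),\quad V_i'=\frac1{\rho_i}\sum_cw_i(c),
$$
where $b$ ranges over coarse vectors and $c$ over pieces. She is *consistent* if all her entries are zero, or if her four totals are positive and
$$
(S_i'-S_i)\Big(\frac{S_i'}{V_i'}-\frac{S_i}{V_i}\Big)\le0 .\tag{3}
$$

**Lemma B.2 (Realization).** If every advertiser is consistent, then $\sum_iS_i\le\alpha(F)\sum_iS_i'$.

*Proof.* Create one user for each piece $c$, with probabilities $\lambda c_i/\rho_i$ for a small $\lambda>0$. The fine model separates all users. The coarse model pools the pieces of each coarse vector $b$, producing a cluster with $q=\lambda b$.

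Use multipliers $1/\lambda$ in the coarse model and $\rho_i/\lambda$ in the fine model. The spends are $S_i,S_i'$ and the conversions are $\lambda V_i,\lambda V_i'$. For non-idle advertisers, set
$$
B_i=\max\{S_i,S_i'\},\qquad t_i=\lambda^{-1}\max\{S_i/V_i,\ S_i'/V_i'\}.
$$
Both constraints hold in both models. If the budget is slack in one model, then (3) shows that the target binds there. Give idle advertisers targets below both their multipliers. Both multiplier vectors are then equilibria. ∎

We describe schemes using three conventions.

- **Groups.** Advertisers are divided into groups, each with a common ratio. We replace each coarse vector and its splitting by all their images under permutations within groups, divided by the number of such permutations. Group totals are unchanged and are now shared equally among members. It therefore suffices to check consistency for group totals.
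- **Spreading.** Suppose a piece has $j$ entries equal to $s$, to be placed among $A$ positions of one group, with zeros in the rest. To *spread* them is to use all $\binom Aj$ placements, each divided by $\binom Aj$. Group totals are those of a single placement, and each position supplies $sj/A$.
- **Remainders.** A vector is *flat* if its nonzero entries have a common value, its *level*. Unused parts of $\rho\circ b$ will form flat pieces, each supported in one group. These *remainders* affect only that group's totals, and do so linearly in their levels.

Multiplying all payments by a positive constant preserves the statements of Lemmas B.1 and B.2 with the same $K$ and $\alpha(F)$. From now on we use these two quantities only through those lemmas, so we may normalize payments freely.

Suppose payments are normalized so that $\Psi(e)=\Phi(e)>0$ for a vector $e$ whose support fits inside a group. A *home market of size $y$* for that group is an unsplit multiple of $e$, supported in the group, with $\Phi=y$. If the group has ratio $\rho$, it adds $y$ to each of $S,V,V'$ and adds $\rho y$ to $S'$.

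### B.2 Proof of Theorem 5.4

Normalize at $e=(1,1,0,\dots,0)$. Let group $G=\{1,2\}$ have ratio $s$, and let group $H$ contain everyone else and have ratio $\rho$. Give each a home market of size $y$.

Put $k=\lfloor\sqrt n\rfloor$. Fix $\varepsilon>k/(n-2)$ and $\eta>0$ with $(1-\eta)\varepsilon>k/(n-2)$. Add the coarse vector $b=(1,0,\varepsilon,\dots,\varepsilon)$.

Let $c$ have unit bids from advertiser $1$ and from $k$ members of $H$, and zeros elsewhere. Use the piece $sc$, with the latter $k$ entries spread over $H$. This leaves a remainder of level $\rho\varepsilon-sk/(n-2)$.

The totals of $G$ are
$$
S_G=y+\pi_1(b),\quad V_G=y+x_1(b),\quad S_G'=s\,(y+\pi_1(c)),\quad V_G'=y+x_1(c).
$$
Choose $s$ so that $S_G'/V_G'=S_G/V_G$. As $y\to\infty$, we have $s\to1$. For large $y$, the remainder is therefore nonnegative for all $\rho\in[1-\eta,1+\eta]$. On this interval $S_H'-S_H=(\rho-1)y+O(1)$ is continuous and changes sign. Choose $\rho$ to make it zero.

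Both groups are consistent. Since $\alpha(F)=1$, Lemma B.2 gives $S_G\le S_G'$, and hence $V_G\le V_G'$. Thus $x_1(b)\le x_1(c)\le1/(k+1)$. Lemma B.1 now gives
$$
\frac1K\le\Phi(b)\le\frac1{k+1}+\varepsilon .
$$
Letting $\varepsilon\downarrow k/(n-2)$ yields $1/K\le2\sqrt n/(n-2)$. ∎

### B.3 Setup for Theorem 5.5

Assume $\alpha(F)\le\alpha$ for a fixed $\alpha\in[1,2]$, and let $n$ be large. We use three groups $G,D,H$, each of size $h=\lfloor n/3\rfloor$. Other advertisers are idle.

Let $\mathcal B$ consist of the positive multiples of nonzero vectors having at most $h$ nonzero entries, all in $\{1,1/2,\dots,2^{-n}\}$. This family is finite up to scaling, so $\Psi/\Phi$ attains a maximum on it. The maximum is positive by nondegeneracy. Normalize it to $1$, and use a maximizer for all home markets. Then
$$
\Psi(b)\le\Phi(b)\le\max_ib_i\qquad(b\in\mathcal B).\tag{4}
$$
Every nonzero vector used below lies in $\mathcal B$. In particular, a remainder generates payments of at most its level.

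A *$(k,\varepsilon,N)$-profile* is a vector in $\mathcal B$ with $k\ge1$ entries equal to $1$, with $N\ge1$ entries equal to $\varepsilon<1$, and with all other entries below $\varepsilon$.

**Lemma B.3 (Balancing).** Let $0<\tau<1$. Suppose a scheme is valid for every ratio $\rho\in[\tau,2]$ of $H$, and only the remainders of $H$ depend on $\rho$. Suppose $S_H\le a_0$ and $S_H'\le a_1$ throughout, where $a_0>0$. Then a home market and a choice of $\rho$ make $H$ consistent, with
$$
S_H=S_H'\le\frac{2a_0+a_1}{1-\tau}.
$$
The other groups' totals are unchanged.

*Proof.* Add a home market of size $y=(a_0+a_1)/(1-\tau)$. At $\rho=\tau$ we have $S_H'\le a_1+\tau y\le y\le S_H$. At $\rho=2$ we have $S_H'\ge2y\ge y+a_0\ge S_H$. By continuity, the spends agree for some $\rho$, and their common value is at most $y+a_0$. All four totals are positive. ∎

### B.4 Adding High Bids

**Lemma B.4 (Crowding).** Let $0<\tau\le1/4$ and $\theta=\tau^2/4$. Let $b$ be a $(k,\varepsilon,N)$-profile with $\varepsilon\le\theta\Phi(b)$. Let $k'>k$ and $A$ be integers with
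$$
k'/(\theta\varepsilon)\le A\le\theta N .
$$
Form $b'$ by replacing $A$ of the entries $\varepsilon$ with $k'-k$ ones and $A-(k'-k)$ zeros. Then, with $z=k/k'$,
$$
\frac{\Phi(b')}{\Phi(b)}\ge\frac1{\alpha-1+z}-\frac{4\tau}z .
$$

*Proof.* Put $X=\Phi(b)$ and $X'=\Phi(b')$. The claim is immediate if $zX'\ge X$, so assume otherwise.

**Construction.** Use $b$ as a coarse vector. Group $H$, with ratio $\rho\in[\tau,2]$, holds the $A$ replaced entries. Group $G$, with ratio $s$, holds all other nonzero entries and has a home market of size $\tau X$. Use the piece $sb'$, spreading the new high bids over the $A$ positions. The remainder has level $\rho\varepsilon-s(k'-k)/A$.

**Group $G$.** Write $u=S_G$ and $u'=S_G'$. Group $G$ holds a fraction $z$ of the unit entries of $b'$. Therefore
$$
\tau X\le u\le(1+\tau)X,\qquad V_G\ge\tau X+X-\varepsilon\ge X,\qquad V_G'\le\tau X+zX'+\varepsilon .
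$$
Neither $V_G'$ nor $u'/s$ depends on $s$, and both are at least $\tau X$. Choose $s$ so that $u'/V_G'=u/V_G$. Then $G$ is consistent, and
$$
\frac{u'}u=\frac{V'_G}{V_G}\le\frac{zX'}X+2\tau\le\frac32 .\tag{5}
$$
Consequently $s\le u'/(\tau X)\le2/\tau$. This gives $s(k'-k)/A\le s\theta\varepsilon\le\tau\varepsilon$, so the remainder is nonnegative.

**Group $H$.** It holds at most a fraction $\theta$ of the entries $\varepsilon$ in $b$, so $S_H\le\theta X$. In the piece $sb'$, it holds $1/z-1$ times as many high bids as $G$. Including the remainder,
$$
S_H'\le(1/z-1)u'+2\theta X .
$$
Since $4\theta X\le\tau u$, Lemma B.3 makes $H$ consistent, with a common spend $v$ satisfying
$$
(1-\tau)v\le(1/z-1)u'+\tau u .
$$

**Revenue comparison.** Lemma B.2 gives $u\le\alpha u'+(\alpha-1)v$. Multiply by $1-\tau$ and use $\alpha\le2$ to obtain
$$
(1-2\tau)u\le\frac{\alpha-1+z}{z}\,u'.
$$
Together with (5), this gives
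$$
\frac{X'}X\ge\frac{1-2\tau}{\alpha-1+z}-\frac{2\tau}z\ge\frac1{\alpha-1+z}-\frac{4\tau}z.\qquad∎
$$

### B.5 Supporting a Higher Multiplier

From here on, $F$ belongs to a sequence with $K=o(\sqrt n)$. Implied constants may depend on the fixed parameters, but not on $n$ or the bid vectors.

**Lemma B.5 (Completion).** Fix $\delta>0$ and a power of two $R\ge2$, and let $n$ be sufficiently large. Consider a scheme in which $H$ is unused and $D$ has ratio $r\in[2,R]$. Suppose that, for some $d>0$,
$$
V_D\le d,\qquad S_D'\le8S_D+d .
$$
Let $S_0$ be the current value of $S_D$. We can add coarse vectors supported in $D\cup H$ so that both groups become consistent and
$$
S_D'+S_H'\le10S_0+O(n^\delta d).
$$

*Proof.* For $D$, it suffices to reach one of two conditions:

- (a) $S_D>S_D'$;
- (b) $S_D,V_D,V_D'>0$ and $S_D'/V_D'\le S_D/V_D$.

Under (a), a home market of size $(S_D-S_D')/(r-1)$ equalizes the spends at a value of at most $2S_D$. If (b) holds and (a) fails, then $D$ is already consistent. Its final fine spend is thus at most $\max\{2S_D,S_D'\}$. Put $T=64R^2$.

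**Case 1: $S_0\ge Td$.** Add a flat coarse vector of level $y$ on all $h$ members of $D$, split into $h$ single-entry pieces. This increases $V'_D$ by $hy\,\Phi(1,0,\dots,0)$. Choose $y$ so that the increase is $S_0/r$. By Lemma B.1, $y\le KS_0/h=o(S_0)$.

By (4), $S_D$ and $V_D$ increase by at most $y$, and $S_D'$ increases by at most $S_0$. For large $n$ we then have
$$
S_D\ge S_0,\qquad 0<V_D\le2S_0/T,\qquad S_D'\le10S_0,\qquad V_D'\ge S_0/R .
$$
Since $10R\le T/2$, condition (b) holds. The final fine spend is at most $10S_0$, and $H$ stays idle.

**An auxiliary pair of profiles.** In the remaining cases $S_0<Td$, so $S_D$, $S_D'$ and $V_D$ are all at most $9Td$. Set
$$
J=\lceil1/\delta\rceil,\qquad M=\lceil TK^{1/J}\rceil=O(n^\delta).
$$
Choose powers of two $N_0\in(h/4,h/2]$ and $\varepsilon_0\in(1/(2TK),1/(TK)]$. For $0\le j\le J$, put
$$
N_j=N_0/2^j,\qquad\varepsilon_j=\varepsilon_0/(2R)^j .
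$$
Let $c_j$ have $M^j$ unit entries, $N_j$ entries equal to $\varepsilon_j$, and zeros elsewhere.

We have $M^J=O(K)$ and $\varepsilon_JN_J=\Omega(n/K)$. The assumption $K=o(\sqrt n)$ gives
$$
M^J=o(\varepsilon_JN_J).\tag{6}
$$
In particular, all $c_j$ lie in $\mathcal B$ for large $n$. Since $\Phi(c_0)\ge1/K$ and $\Phi(c_J)\le1$, some $j<J$ satisfies
$$
\Phi(c_{j+1})\le K^{1/J}\Phi(c_j)\le(M/T)\,\Phi(c_j).
$$
Fix this $j$, and write $X=\Phi(c_j)$, $\varepsilon=\varepsilon_j$ and $\Delta=X/T$. Then
$$
\varepsilon\le\Delta,\qquad\Phi(c_{j+1})\le M\Delta .
$$

The lemma is invariant under scaling the entire scheme together with $d$. We may therefore assume $9Td=\Delta$. Let $P$ be the total payment of the unit bids in $c_j$.

**Case 2: $S_0<Td$ and $P\ge2R\Delta$.** Add the coarse vector $c_j$. Give its unit entries to $D$ and its small entries to $H$, which has ratio $\rho\in[1/2,2]$.

Use the piece $rc_{j+1}$, in which $D$ keeps its positions. Half of the positions of $H$ supply the small bids $r\varepsilon_{j+1}\le\varepsilon/2$. Spread the new high bids over the other half. By (6), this also takes at most $\varepsilon/2$ from each position. Two nonnegative remainders are left, each of level at most $2\varepsilon$.

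The coarse spend of $D$ increases by $P\ge2R\Delta$. It holds a fraction $1/M$ of the high bids in $rc_{j+1}$, so its fine spend increases by at most $R\Delta$. Hence
$$
S_D\ge2R\Delta>(R+1)\Delta\ge S_D',
$$
which is condition (a).

**Case 3: $S_0<Td$ and $P<2R\Delta$.** Add a flat coarse vector of level $\varepsilon$ with $N_j$ positions in $D$ and $N_j$ positions in $H$. Again $H$ has ratio $\rho\in[1/2,2]$.

Use the piece $c_j/2$, with its small bids held by $H$ and its high bids spread over the positions of $D$. By (6), this leaves a nonnegative remainder in each group. Also give $D$ a home market of size $\Delta$. Its totals now satisfy
$$
S_D\ge\Delta,\qquad 0<V_D\le\Delta+\varepsilon+\Delta\le3\Delta,
$$
$$
S_D'\le\Delta+P/2+r\varepsilon+r\Delta\le4R\Delta,\qquad V_D'\ge\frac{X-\varepsilon}{2r}\ge\frac{T\Delta}{4R}.
$$
Thus $S_D'/V_D'\le1/4<1/3\le S_D/V_D$, which is condition (b).

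In Cases 2 and 3, inequality (4) bounds every spend of $D$ and $H$ by $O(M\Delta)=O(n^\delta d)$. Lemma B.3 with $\tau=1/2$ makes $H$ consistent within the same bound, without changing the totals of $D$. ∎

### B.6 Enlarging Small Bids

The loss in the next lemma does not depend on $\sigma$. This is what allows the final bound to be exact.

**Lemma B.6 (Raising).** Fix $\delta>0$ and a power of two $\sigma\ge64$, and let $n$ be sufficiently large. Let $b$ be a $(k,\varepsilon,N)$-profile with $N\ge1000$ and $\varepsilon\le n^{-2\delta}\Phi(b)$. Form $b^+$ by multiplying $\lfloor N/1000\rfloor$ of the entries $\varepsilon$ by $\sigma$. Then $b^+$ is a $(k,\sigma\varepsilon,\lfloor N/1000\rfloor)$-profile, and
$$
\Phi(b^+)\ge\Phi(b)/1000 .
$$

*Proof.* For large $n$ we have $\sigma\varepsilon<1$, which proves the first claim. Put $X=\Phi(b)$ and $Y=\Phi(b^+)$. We may assume $Y\le X/16$.

**Construction.** Use both $b$ and $b^+$ as coarse vectors. Group $D$ holds the changed positions and has ratio $r=s\sigma$. Group $G$ holds the other nonzero positions, has ratio $s$, and has a home market of size $X/8$.

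The vector $b$ yields the single piece $sb^+$. The vector $b^+$ yields the piece $sb^+$ and a remainder in $D$ of level $s(\sigma-1)\sigma\varepsilon$.

**Group $G$.** By (4),
$$
X\le V_G\le2X,\qquad X/8\le S_G\le2X .
$$
Both $V_G'$ and $S_G'/s$ are independent of $s$ and lie in $[X/8,\,X/8+2Y]\subseteq[X/8,X/4]$. Choose $s$ so that $S_G'/V_G'=S_G/V_G$. Then $G$ is consistent, and
$$
1/32\le s\le4,\qquad S_G'\le S_G/4 .
$$

**Group $D$.** Its ratio lies in $[2,4\sigma]$. Let $Q\le Y$ be its payment at $b^+$, and put $d=4\sigma^2\varepsilon$. Then
$$
Q\le S_D\le X/1000+Y,\qquad S_D'\le2sQ+d\le8S_D+d,\qquad V_D\le\varepsilon+\sigma\varepsilon\le d .
$$
Apply Lemma B.5 with $R=4\sigma$. This leaves the totals of $G$ unchanged. Since $n^\delta d=o(X)$, all groups become consistent with
$$
S_D'+S_H'\le X/100+10Y+o(X).
$$

**Revenue comparison.** Lemma B.2 and $\alpha\le2$ give $S_G\le2(S_G/4+S_D'+S_H')$. Therefore
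$$
X/32\le S_G/4\le X/100+10Y+o(X).
$$
For large $n$, this implies $Y\ge X/1000$. ∎

### B.7 Proof of Theorem 5.5

Suppose, for a contradiction, that $\alpha(F_n)\le\alpha$ for infinitely many $n$, where $1\le\alpha<a(\gamma)\le2$. Restrict attention to those $n$.

**Choice of constants.** By the definition of $a$, there is $L>1$ with $\alpha-1+1/L<L^{-\gamma}$. Choose $\beta\in(\gamma,1)$ close to $\gamma$, and then $\tau\in(0,1/4]$ small, so that
$$
\frac1{\alpha-1+z}-\frac{4\tau}z\ge L^\beta\qquad\text{for all }z\in\Big[\frac1{L+1},\frac1L\Big].\tag{7}
$$
Put $\theta=\tau^2/4$. Choose $\delta>0$ with
$$
\gamma(1/\beta+\delta)+2\delta<1.\tag{8}
$$
For a power of two $\sigma\ge64$, let $\ell$ be the least integer with $L^{\beta\ell}\ge1000\sigma$. Then $L^\ell\le L(1000\sigma)^{1/\beta}$. Fix $\sigma$ large enough that
$$
4000L^\ell\le\sigma^{1/\beta+\delta}.\tag{9}
$$
None of these constants depends on $n$.

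**The iteration.** Let $\varepsilon_*$ be a power of two in $(n^{-2\delta}/(2K),\,n^{-2\delta}/K]$. Start with one unit bid and $h-1$ bids equal to $\varepsilon_*$. A *phase* consists of $\ell$ applications of Lemma B.4, each with
$$
k'=\lceil Lk\rceil,\qquad A=\lceil k'/(\theta\varepsilon)\rceil,
$$
followed by one application of Lemma B.6.

We claim that, for every sufficiently large $n$, phases can be repeated indefinitely, and that after $j$ phases we have a $(k,\varepsilon,N)$-profile $b$ with
$$
\varepsilon=\varepsilon_*\sigma^j,\qquad\Phi(b)\ge\frac{\sigma^j}K,\qquad N\ge\frac{h-1}{4000^j}.\tag{10}
$$
Lemma B.1 gives (10) for $j=0$.

Suppose (10) holds for some $j$. It implies $\varepsilon\le n^{-2\delta}\Phi(b)$. Since $\Phi(b)\le1$, it also implies $\sigma^j\le K$. The recurrence $k\mapsto\lceil Lk\rceil$ gives $k\le L^{\ell j+1}/(L-1)$. Using (9), and then (8) with $K\le n^{\gamma+o(1)}$,
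$$
\frac{k}{\varepsilon N}=O\!\left(\Big(\frac{4000L^\ell}{\sigma}\Big)^{j}Kn^{2\delta-1}\right)=O\big(K^{1/\beta+\delta}\,n^{2\delta-1}\big)=o(1),
$$
uniformly in $j$.

Each of the next $\ell$ steps therefore needs only $A=o(N)$ small entries. For large $n$, the condition $A\le\theta N$ holds at every step, and at least half of the $N$ entries survive. The same estimate shows that $N\to\infty$ uniformly.

At each step $k/k'\in[1/(L+1),1/L]$. Lemma B.4 and (7) show that $\Phi$ grows by a factor of at least $L^\beta$. In particular, the condition $\varepsilon\le n^{-2\delta}\Phi\le\theta\Phi$ persists throughout. After $\ell$ steps, $\Phi$ has grown by a factor of at least $1000\sigma$.

Lemma B.6 now applies. It multiplies $\varepsilon$ by $\sigma$, loses at most a factor $1000$ in $\Phi$, and leaves at least $\lfloor N/2000\rfloor\ge N/4000$ entries at the new level. This proves (10) for $j+1$.

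Thus, for a fixed large $n$, we have $\sigma^j\le K$ for every $j$. This contradicts $K<\infty$. ∎

## C Open Problems

1. *Non-anonymous auctions.* Can treating advertisers unequally improve the frontier?
2. *Equilibrium selection.* For auctions with several equilibria, can a natural selection rule beat the worst-case bounds?
3. *Non-uniform bidding.* What is the frontier when autobidders choose a separate bid for each cluster?
4. *The transition window.* What is the optimal refinement ratio at price of anarchy $c\sqrt n$ for $0<c<1/2$?
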